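# Stage-wise Learning in the Exact Gradient Flow of Multi-head Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention heads trained from a small initialization first share the dominant position and then split off one at a time. Yüksel, Alvarez Lucendo and Flammarion (2026) modeled this behavior with a regression task and analyzed each phase through a separate idealized system. We follow the exact gradient flow of their model from an initialization of scale $\epsilon$, with no two-scale approximation and no assumption on the trajectory. For every target and almost every initial direction, the first plateau lasts $(C+o(1))\log^2(1/\epsilon)$ for an explicit $C$, after which a single head acquires the second feature. All remaining features follow in order of importance when there are at most three features, enough heads, or well-separated feature norms. For an arbitrary target, they do so on a nonempty open set of directions. In these cases the later plateaus have length of order $\log(1/\epsilon)$, and the excess loss converges to zero.

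## 1 Introduction

The training loss of an attention model often falls in steps, and each step reflects a change in how the heads divide the task. Heads that start almost identical must amplify their small differences before they can play different roles. How long does this take? And does the end of one stage leave the model in a state from which the next stage succeeds?

Yüksel, Alvarez Lucendo and Flammarion (2026), henceforth YAF, introduced a model in which these questions are precise. The target depends on $h$ positions of decreasing importance, and each head has a value matrix and a softmax over positions. Their Theorem 1 shows that identical heads converge to the first position. Their Theorems 4 and 5 show that one head can then acquire the next position.

The latter two theorems concern a reduced system in which the other heads have one-hot attention and instantly optimal values. They assume an ordering at the start of each stage. They also assume that the moving head stays away from the first position for all time. The shadowing results of YAF last for a time $O(\log(1/\epsilon))$ and do not join the stages into one trajectory.

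In this paper, we join the stages for the original flow. Our contributions are the following.

- **Stage-wise learning for the exact flow.** We prove the competitive phase and the first offshoot for every target and almost every initial direction. We prove all $h$ stages under explicit conditions, which are vacuous for $h\le3$, and on an open set of directions for every target (Theorem 1).
- **Sharp time scales.** With $L=\log(1/\epsilon)$, the first plateau has length asymptotic to $L^2/(4\lambda^2)$, where $\lambda$ is explicit. Later plateaus have length of order $L$. The drops between plateaus take time $(\log L)^{O(1)}$.
- **A limit system for cooperation.** The heads that have not yet specialized follow a differential equation that does not involve $\epsilon$. Each of its blow-ups corresponds to one learned feature (Theorem 2).
- **Long-time behavior.** From every initialization, the limiting loss is that of a subset of the features. Once all stages are complete it is zero, and the rate is $O(1/t)$ with $h$ heads (Proposition 2).

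## 2 Stage-wise Learning of Positional Features

In this section, we recall the model and state the main result.

### 2.1 The Regression Model

The tokens $x_1,\dots,x_T\in\mathbb R^d$ satisfy $\mathbb E[x_ix_j^\top]=1_{i=j}I_d$. The label is $\sum_{j\le h}A_j^\star x_j$ plus independent centered noise, where $2\le h\le T$. As in YAF, $A_j^\star=m_jV_j^\star$ with Frobenius-orthonormal $V_j^\star$ and $m_1>\dots>m_h>0$. For $j>h$, we set $m_j=0$ and $A_j^\star=0$.

We allow $H\ge h$ heads, while YAF analyze $H=h$. Head $k$ has parameters $\theta_k=(V_k,q_k)$ and attention $s_k=\mathrm{softmax}(q_k)\in\mathbb R^T$. The prediction is $\sum_{k,j}s_{kj}V_kx_j$.

We treat $d\times d$ matrices as vectors, and all norms are Euclidean or Frobenius. Let $G$ and $V$ have columns $A_j^\star$ and $V_k$. Put $P=\sum_kV_ks_k^\top$ and $R=G-P$, with columns $P_j$ and $R_j$. The excess population loss is $\ell=\frac12\|R\|^2$, and its gradient flow is

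$$
\dot V_k=Rs_k,\qquad \dot q_{kj}=s_{kj}\big(\langle V_k,R_j\rangle-\langle V_k,\dot V_k\rangle\big).\tag{1}
$$

The flow exists for all $t\ge0$. It satisfies $\dot\ell=-\|\dot\theta\|^2$ and $\sum_j\dot q_{kj}=0$. In particular, $R$ and $\dot V$ are bounded. We write $G_{1:n}$ for $G$ with all columns after the $n$-th set to zero. Its loss is $\ell_n=\frac12\sum_{j>n}m_j^2$.

### 2.2 The Exact Flow Learns Incrementally

We fix a direction $\theta^0$, start from $\theta(0)=\epsilon\theta^0$, and let $\epsilon\to0$. For $2\le j\le T$, define $a_j$ and $c_j$, and then define $\lambda>c_2$, by

$$
a_j=\sqrt{\frac{H}{2T(m_1^2-m_j^2)}},\qquad c_j=m_ja_j,\qquad \sum_{j=2}^h\frac{c_j^2}{\lambda^2-c_j^2}=1.\tag{2}
$$

Lemma 2 below provides a nonzero linear functional $\varphi$ on the parameters of one head. The *score* of head $k$ is $\xi_k=\varphi(\theta_k^0)-\frac1H\sum_i\varphi(\theta_i^0)$. We call $\theta^0$ *generic* if its scores are distinct, which excludes finitely many hyperplanes. We label the heads so that $\xi_2>\dots>\xi_h$ are the $h-1$ largest scores.

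**Definition 1.** Let $2\le N\le h$. A generic direction *completes $N$ stages* if there are constants $K>0$ and $\tau_2<\dots<\tau_N$, and times $0=t_1<t_2<\dots<t_N$ depending on $\epsilon$, with the following properties. Put $\Delta=(\log L)^K$, $I_n=[t_n+\Delta,t_{n+1}]$ for $n<N$, and $I_N=\{t_N+\Delta\}$. As $\epsilon\to0$:

1. $t_2\sim L^2/(4\lambda^2)$, and $t_{n+1}-t_n\sim(\tau_{n+1}-\tau_n)L/(2\lambda)$ for $2\le n<N$.
2. $P(t)\to G_{1:n}$ uniformly on $I_n$, for $1\le n\le N$.
3. Uniformly on $I_n$, for $2\le j\le n$, we have $s_{jj}V_j\to A_j^\star$ and $s_{kj}V_k\to0$ for $k\ne j$.

The conditions for the later stages involve the numbers

$$
D_r=\sum_{i=1}^{r-2}\log\Big(1+\frac{i}{H-r+2}\Big)\le\frac{(r-1)(r-2)}{2(H-r+2)}.\tag{3}
$$

**Theorem 1.** *The flow (1) has the following properties.*

*(a) Every generic direction completes two stages.*

*(b) Every generic direction completes $N$ stages if $D_N<1/2$ and $m_{r+1}<(1-3D_r)m_r$ for $3\le r\le\min(N,h-1)$.*

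*(c) There is $\kappa>0$, depending only on $H$, such that every generic direction completes $h$ stages if $m_{r+1}\le\kappa m_r$ for $2\le r<h$.*

*(d) For every target and every $H\ge h$, a nonempty open set of directions completes $h$ stages.*

*If a direction completes $h$ stages, then $P(t)\to G$ as $t\to\infty$ for every sufficiently small $\epsilon$. If also $H=h$, then $\ell(t)=O(1/t)$.*

Since $D_3\le\log(3/2)<1/2$, part (b) and (3) give the following.

**Corollary 1.** *Every generic direction completes all $h$ stages if $h\le3$. For any $h$, the same holds if $H\ge h+2h^2/g$, where $g=\min_{r<h}(1-m_{r+1}/m_r)$.*

The case $h=H=3$ is the one simulated by YAF. For $h=H=2$, the escape time is

$$
t_2\sim\frac{T(m_1^2-m_2^2)}{8m_2^2}\,\log^2\frac1\epsilon .
$$

Theorem 1 follows from Theorem 2 and Propositions 1 and 2, which we state next.

## 3 Training Dynamics at Small Initialization

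In this section, we describe the three parts of the trajectory. The proofs are in the appendix.

### 3.1 Saturation Sets the Length of the Competitive Phase

Let $\bar\theta=(\bar V,\bar q)$ be the common trajectory of the heads when $\epsilon=0$, with attention $\bar s$. We first add a rate to Theorem 1 of YAF.

**Lemma 1.** *As $t\to\infty$, $\bar s_j\sim a_jt^{-1/2}$ for $j\ge2$, and $\bar V=A_1^\star/H+O(t^{-1/2})$.*

Differences between heads grow at a rate proportional to the attention left on the unlearned positions. The natural clock is therefore $\sigma=2\sqrt{t+1}$. The growing direction $\psi$ has value part $\sum_{j=2}^h\frac{\lambda c_j}{\lambda^2-c_j^2}V_j^\star$. Its logits are $-1$ at position $1$ and $c_j^2/(\lambda^2-c_j^2)$ at each position $j\ge2$.

**Lemma 2.** *There are a nonzero linear functional $\varphi$ and a function $\Gamma(\sigma)>0$ with $\frac{d}{d\sigma}\log\Gamma\to\lambda$ such that, whenever $\epsilon\Gamma\le c$,*

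$$
\|\theta_k-\bar\theta-\epsilon\Gamma\xi_k\psi\|\le o_{\sigma\to\infty}(1)\,\epsilon\Gamma+C(\epsilon\Gamma)^2.
$$

*The constants $c,C>0$ and the $o(1)$ term are uniform in $\epsilon$ and over bounded sets of directions.*

The heads separate when $\epsilon\Gamma$ is of order one, that is, when $2\lambda\sqrt t\sim L$. Let $t_\epsilon$ be the time at which $\epsilon\Gamma=1$, which is unique for small $\epsilon$. Put $\eta=t_\epsilon^{-1/2}\sim2\lambda/L$.

### 3.2 A Cascade of Blow-ups Describes the Cooperative Phase

In stage $n$, we call heads $2,\dots,n-1$ *committed* and the heads in $\mathcal F_n=[H]\setminus\{2,\dots,n-1\}$ *free*. Features $n,\dots,h$ are *active*. Write $v_{kj}=\langle V_k,V_j^\star\rangle$. For free $k$, we use the variables

$$
\tau=\eta(t-t_\epsilon),\qquad X_{kj}=\frac{s_{kj}}{\eta s_{k1}}\ \ (j\ge2),\qquad w_{kj}=v_{kj}-\frac1{|\mathcal F_n|}\sum_{i\in\mathcal F_n}v_{ij}\ \ (j\text{ active}).\tag{4}
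$$

Put $y_{kj}=m_jX_{kj}$. Put $z_{kj}=y_{kj}w_{kj}$ for active $j$, and $z_{kj}=0$ otherwise. With primes denoting $d/d\tau$, stage $n$ of the *cascade* is

$$
w_{kj}'=y_{kj}-\frac1{|\mathcal F_n|}\sum_{i\in\mathcal F_n}y_{ij},\qquad(\log X_{kj})'=z_{kj}+\sum_{l\ge2}z_{kl}.\tag{5}
$$

Stage 2 is the unique solution (Lemma 7) such that, as $\tau\to-\infty$,

$$
w_{kj}=\frac{\lambda c_j\,\xi_ke^{\lambda\tau}}{\lambda^2-c_j^2}+O(e^{2\lambda\tau}),\qquad\log\frac{X_{kj}}{a_j}=\frac{\lambda^2\xi_ke^{\lambda\tau}}{\lambda^2-c_j^2}+O(e^{2\lambda\tau}).\tag{6}
$$

Stage $n$ is *ordered* if, for as long as it exists, all $k\in\mathcal F_{n+1}$ and all active $j$ satisfy

$$
y_{nj}>y_{kj},\qquad w_{nn}-w_{kn}\ge w_{nj}-w_{kj}>0,\qquad y_{nn}>y_{nj}\ \text{ if } j>n.\tag{7}
$$

An ordered stage ends at a finite time $\tau_n$, when $X_{nn}$ blows up. For $k,i\in\mathcal F_{n+1}$, the quantities $X_{kj}$ and $w_{kj}-w_{ij}$ have limits at $\tau_n$ (Lemma 3). Stage $n+1$ starts at $\tau_n$ from these limits, with $w$ centered over $\mathcal F_{n+1}$.

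**Theorem 2.** *If stages $2,\dots,N$ of the cascade of a generic direction are ordered, then that direction completes $N$ stages.*

The proof alternates between plateaus and drops. On a plateau, a rank bound limits how much loss can be dissipated, and hence how far the values can move. The committed heads stay in place because their features are more important than the active ones. We follow the blow-up until the loss is below the saddle level by an inverse power of $\log L$. A gradient inequality then completes the drop before the rescaled attention of the other free heads can change.

**Remark 1.** The proof shows that, at time $t_n$, we have $v_{nn}\ge c\sqrt{\log L}$ and $v_{kn}=-v_{nn}/(H-n+1)+O(1)$ for $k\in\mathcal F_{n+1}$. This is the negative alignment described by YAF, and its size diverges as $\epsilon\to0$.

**Proposition 1.** *In each of cases (a)–(d) of Theorem 1, the corresponding stages of the cascade are ordered.*

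The obstacle is that the heads above head $r$ push its values down. This damps the differences on which its own offshoot will depend. We show that the total damping is at most $D_r$, whatever the scores.

### 3.3 Convergence After the Last Stage

**Proposition 2.** *For every initialization, there is $J\subseteq[h]$ such that $\ell(t)\to\frac12\sum_{j\notin J}m_j^2$. In particular, $\ell\to0$ if $\ell$ ever falls below $m_h^2/2$. In that case, $\ell=O(1/t)$ if $H=h$, and $\theta$ has a finite limit if $T=h$.*

The last assertion explains why Definition 1 concerns the products $s_{kj}V_k$. When $T=h$, the exact flow reaches zero excess loss with bounded logits, so no attention vector becomes one-hot.

## 4 Related Work and Discussion

**Incremental learning.** Limiting jump processes at vanishing initialization are known for diagonal linear networks (Berthier, 2023; Pesme and Flammarion, 2023), ReLU networks on orthogonal data (Town et al., 2026), and diagonal tensor targets (Yarotsky et al., 2026). Kunin et al. (2025) propose a general alternation between slow growth and fast fitting. The cascade takes this viewpoint from those works. Escape along a leading eigenvector, as in Lemma 2, is used by Li et al. (2021) and Jacot et al. (2021). Here the saddle lies at infinite logits, and its unstable eigenvalue decays during the escape.

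**Attention dynamics.** Staged learning or head specialization has been analyzed for diagonal attention (Boix-Adserà et al., 2023; Nguyen et al., 2026) and for in-context regression (Chen et al., 2024; Zhang et al., 2025). Zucchet et al. (2025) study the initial plateau of one positional head. Varre et al. (2026) prove order preservation for a single value–softmax head with a vector target, and show that regression polarizes it only partially. Sagitova et al. (2026) obtain a logarithmic specialization time in a single-location model with fixed values, and conjecture that the rescaled time concentrates. In the present model, the time is a squared logarithm and its leading constant is deterministic.

**Discussion.** The model, the competitive-to-cooperative picture, and the use of invariant orderings come from YAF. We use their Theorem 1 in Lemma 1. Our results leave several points open. For $H=h\ge4$ and close feature norms, we obtain all stages on an open set of directions, but not on almost every direction. We do not identify the long-time limit of the attention when $T>h$. Genericity refers to joint perturbations of values and logits, and we have not checked it for perturbations of the logits alone. Finally, we give no explicit threshold on $\epsilon$.

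## 5 Conclusion

We have followed one trajectory of the exact multi-head flow through competition and successive offshoots to zero excess loss. Softmax saturation makes the first plateau last a time of order $\log^2(1/\epsilon)$. The later features arrive within a further time of order $\log(1/\epsilon)$. The main remaining question is whether almost every direction completes all stages for every target when $H=h$.

## References

- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, J. Susskind. Transformers learn through gradual rank increase. *NeurIPS*, 2023.
- S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. *COLT*, 2024.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
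- D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. arXiv:2506.06489, 2025.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*, 2021.
- A. T. Nguyen, A. Bair, Z. Kolter. Can capability enhancement be localized? arXiv:2610.21294, 2026.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
- M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.
- J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data. arXiv:2605.27097, 2026.
- A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
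- D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
- O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. *ICML*, 2026. arXiv:2602.19143.
- Y. Zhang, A. K. Singh, P. E. Latham, A. Saxe. Training dynamics of in-context learning in linear attention. *ICML*, 2025.
- N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention. *NeurIPS*, 2025.

## Organization of the Appendix

- Appendix A proves Lemmas 1 and 2, Theorem 2, and Proposition 2.
- Appendix B proves Proposition 1.

Constants $c,C>0$ may change between lines. In A.1–A.3, they may depend on the model and on $\theta^0$, but not on $\epsilon$.

## A Deferred Proofs

### A.1 Competitive Phase

**Proof of Lemma 1.** We omit the bars and write $\Pi(s)=\mathrm{diag}(s)-ss^\top$. Equal heads satisfy

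$$
W:=\dot V=Gs-H\|s\|^2V,\qquad\dot q=\Pi(s)\big(G^\top V-H\|V\|^2s\big).
$$

For $H=h$, Theorem 1 of YAF states that $V\to A_1^\star/H$ and $s\to e_1$, provided that initially $\langle V,A_1^\star\rangle\ge\langle V,A_j^\star\rangle$ and $s_1\ge s_j$ for all $j$. This hypothesis holds at the origin. General $H$ reduces to this case by replacing $G$ with $(h/H)G$ and rescaling time.

Put $\rho=1-s_1$ and $\gamma_j=(m_1^2-m_j^2)/H$. Substituting $V=(Gs-W)/(H\|s\|^2)$ gives

$$
\dot q_j=-(\gamma_j+o(1))s_j^2+O(s_j\|W\|)\qquad(j\ge2).
$$

Since $\|\Pi(s)\|\le C\rho$, we get $\|\dot s\|\le C\rho^2(\rho+\|W\|)$, and so $\dot\rho/\rho\to0$. Also $\dot W=-H\|s\|^2W+O(\|\dot s\|)$. Thus $f=\|W\|/\rho^3$ eventually satisfies $\dot f\le-cf+C$, and $W=O(\rho^3)$.

Let $s_l$ be the largest of $s_2,\dots,s_T$. For large $t$, we have $\dot q_l\le-cs_l^2$ and $\dot q_j\ge-Cs_js_l$ for all $j\ge2$. The spread of $q_2,\dots,q_T$ therefore decreases whenever it is large, so it is bounded. Hence $s_j\asymp\rho$ and $\dot q_j\sim-\gamma_js_j^2$. Since $\sum_jq_j=0$ and $q_1-q_j\to\infty$, we also have $q_j\to-\infty$ for $j\ge2$.

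Let $I(t)=\int_0^te^{-2q_1}$. Then $\frac d{dt}e^{-2q_j}\sim2\gamma_j\dot I$, so $I\to\infty$ and $e^{-2q_j}\sim2\gamma_jI$. It follows that $\dot I=\prod_{j\ge2}e^{2q_j}\sim C_0I^{1-T}$ for some $C_0>0$. Thus $I^T\sim TC_0t$ and $\dot I/I\sim1/(Tt)$. Finally,

$$
s_j^2\sim e^{2q_j-2q_1}\sim\frac{\dot I}{2\gamma_jI}\sim\frac{a_j^2}{t}.
$$

The claim for $V$ follows from $V=(Gs-W)/(H\|s\|^2)$. ∎

**Proof of Lemma 2.** *Linearization.* Let $\mathcal J$ be the Jacobian of $(V,q)\mapsto Vs^\top$ at $\bar\theta$. Let $\mathcal B$ be the Hessian of $(V,q)\mapsto\langle\bar R,Vs^\top\rangle$ at $\bar\theta$, where $\bar R$ is the symmetric residual. In the linearized flow, the mean of the head perturbations evolves by $\mathcal B-H\mathcal J^\top\mathcal J$. Each deviation from the mean evolves by $\mathcal B$.

By Lemma 1, the first three derivatives of the softmax are $O(t^{-1/2})$ within distance one of $\bar q$. The value–value block of $\mathcal B$ is zero. Its logit–logit block is $o(t^{-1/2})$, because $\bar R^\top\bar V\to0$. Its mixed block satisfies

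$$
\sqrt t\,\bar R\,\Pi(\bar s)\to\mathcal C:=\sum_{j=2}^hc_jV_j^\star(e_j-e_1)^\top .
$$

In the basis $V_2^\star,\dots,V_h^\star$, the matrix $\mathcal C\mathcal C^\top$ has positive entries $c_jc_l(1+1_{j=l})$. By (2), the value part of $\psi$ is a positive eigenvector with eigenvalue $\lambda^2$. By Perron's theorem, $\mathcal B_\sigma:=\sqrt{t+1}\,\mathcal B$ converges to a symmetric matrix with simple top eigenvalue $\lambda$ and eigenvector $\psi$.

For the mean, we have $\|\mathcal J(\delta V,\delta q)\|^2\ge c\|\delta V\|^2-Ct^{-1}\|\delta q\|^2$. Young's inequality then absorbs the mixed block and gives $\mathcal B-H\mathcal J^\top\mathcal J\preceq o(t^{-1/2})I$. So the mean grows at most like $e^{o(\sigma)}$.

*The leading mode.* We apply the classical Poincaré–Perron argument to $dx/d\sigma=\mathcal B_\sigma x$. Let $x^\star$ be the solution equal to $\psi$ at a sufficiently late time. The tangent $f$ of its angle with $\psi$ obeys $df/d\sigma\le-cf+o(1)(1+f)^2$, so $f\to0$. Put $\Gamma=\|x^\star\|/\|\psi\|$. Then $\frac d{d\sigma}\log\Gamma\to\lambda$.

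Write any solution as $x=\alpha x^\star+x^\perp$ with $x^\perp\perp x^\star$. The logarithmic growth rate of $\|x\wedge x^\star\|$ is at most the sum of the top two eigenvalues of $\mathcal B_\sigma$. Hence $\|x^\perp\|/\|x^\star\|=\|x\wedge x^\star\|/\|x^\star\|^2$ decays exponentially. So does

$$
\frac{d\alpha}{d\sigma}=\frac{2\langle x^\perp,\mathcal B_\sigma x^\star\rangle}{\|x^\star\|^2}.
$$

Therefore $x/\Gamma\to\varphi(x|_{t=0})\psi$ for a linear functional $\varphi$. It is nonzero because it takes the value one on the initial value of $x^\star$.

*The nonlinear error.* Write $P=(\sum_kV_k)e_1^\top+\sum_kV_k(s_k-e_1)^\top$. The first term is linear in $\theta$. So the third derivatives of $\ell$ are $O((t+1)^{-1/2})$ within distance one of the symmetric trajectory. In the clock $\sigma$, the deviation $e=(\theta_k-\bar\theta)_k$ thus solves the linearized equation with error $O(\|e\|^2)$.

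Let $U$ be the linear propagator. For $\sigma_0\le\sigma$, the preceding steps give

$$
\|U(\sigma,\sigma_0)\|\le Ce^{\frac54\lambda(\sigma-\sigma_0)},\qquad\Gamma(\sigma_0)\le C\Gamma(\sigma)e^{-\frac34\lambda(\sigma-\sigma_0)},\qquad\|U(\sigma,2)\theta^0\|\le C_1\Gamma(\sigma).
$$

As long as $\|e\|\le2C_1\epsilon\Gamma\le1$, Duhamel's formula gives $\|e-\epsilon U(\sigma,2)\theta^0\|\le C(\epsilon\Gamma)^2$. This improves the assumed bound when $\epsilon\Gamma$ is small. By continuity, it holds whenever $\epsilon\Gamma\le c$. ∎

### A.2 Blow-up and Stability of the Cascade

**Lemma 3.** *An ordered stage $n$ ends at a finite time $\tau_n$. As $\tau\uparrow\tau_n$, we have $B:=X_{nn}\to\infty$, $X_{nj}\asymp\sqrt B$ for $j\ne n$, and $\|w\|=O(\log B)$. For $k,i\in\mathcal F_{n+1}$, each $X_{kj}$ has a finite positive limit and each $w_{kj}-w_{ij}$ has a finite limit.*

**Proof.** Averaging (7) over $k$ gives $w_{nn}\ge w_{nj}>0$. Since $w$ is centered, $|w_{kj}|\le Hw_{nn}$. Moreover, $z_{nj}\ge z_{kj}$, and $w_{nn}$ is increasing. Fix a time in the stage, and let $w_0>0$ be the value of $w_{nn}$ there. From then on, $y_{nn}'\ge2w_0y_{nn}^2$, so $\tau_n<\infty$.

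Let $Q$ be the integral of $z_{nn}$ from the fixed time. All derivatives in (5) are $O(z_{nn})$, so $\|w\|+\|\log X\|\le C(1+Q)$. Since the solution cannot be continued past $\tau_n$, we have $Q\to\infty$.

For active $j$, both $\log(y_{nn}/y_{nj})$ and $\log(y_{nj}/y_{kj})$ are nondecreasing. If $j\ne n$, the first has derivative at least $(1-y_{nj}/y_{nn})z_{nn}\ge cQ'$. If $k\ne n$, the second has derivative at least $(1-y_{kn}/y_{nn})z_{nn}\ge cQ'$. Hence, for $(k,j)\ne(n,n)$, we have $|z_{kj}|\le Ce^{-cQ}Q'$, which is integrable.

By (5), $B\asymp e^{2Q}$, $X_{nj}\asymp e^Q$ for $j\ne n$, and $\log X_{kj}$ converges for $k\ne n$. Finally, $(w_{kj}-w_{ij})'=y_{kj}-y_{ij}$ is bounded for $k,i\ne n$. ∎

An *$\omega$-solution* of stage $n$ is a curve satisfying (5) with $z,y$ on the right-hand sides replaced by functions $\tilde z,\tilde y$ such that

$$
|\tilde z_{kj}-z_{kj}|\le\omega X_{kj},\qquad|\tilde y_{kj}-y_{kj}|\le\omega\max_lX_{kl}.
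$$

**Lemma 4.** *Let stage $n$ be ordered. Consider a sequence of $\omega$-solutions on intervals $[\tau^0,\tau^\dagger]$, with $\omega\to0$, whose initial times and states converge to a point of that stage. Eventually along the sequence,*

$$
\tau^\dagger-\tau^0\le C,\qquad(\tau^\dagger-\tau)\max X(\tau)\le C,\qquad X_{nj}\le C\sqrt{X_{nn}}\quad(j\ne n).
$$

*Suppose also that $B^\dagger:=\max X(\tau^\dagger)\to\infty$. Then $\tau^\dagger\to\tau_n$. For $k,i\in\mathcal F_{n+1}$, the final values of $X_{kj}$ and $w_{kj}-w_{ij}$ converge to the limits in Lemma 3. Moreover, $\int\tilde z_{nn}^2\,d\tau\ge cB^\dagger$ and $w_{nn}(\tau^\dagger)\ge c\sqrt{\log B^\dagger}$.*

**Proof.** With $B=X_{nn}$ and $w_0$ as above, consider the region

$$
B\ge B_0,\qquad w_{nn}\ge w_0,\qquad\|w\|\le B^{1/12},\qquad X_{kj}\le B^{2/3}\ \text{ for }(k,j)\ne(n,n).\tag{8}
$$

For small $\omega$, in this region $\tilde z_{nn}\asymp Bw_{nn}$, while every other $\tilde z_{kj}$ is $O(B^{3/4})$. For large $B_0$ and $(k,j)\ne(n,n)$, this gives

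$$
(\log B)'=2\tilde z_{nn}+O(B^{3/4})\ge cB,\qquad(\log X_{kj})'\le\tilde z_{nn}+O(B^{3/4})<\tfrac23(\log B)'.
$$

We also have $w_{nn}'\ge cB$ and $\|w'\|\le CB<(B^{1/12})'$. So (8) is forward invariant.

In (8), we have $d\tau\le C\,dB/B^2$. From a point at level $B$, the remaining time is therefore at most $C/B$, and the remaining integral of $B^{3/4}$ is at most $CB^{-1/4}$. The latter bounds the remaining change of $\log X_{kj}$ and $w_{kj}-w_{ij}$ for $k,i\ne n$. It also bounds that of $\log(X_{nj}/\sqrt B)$ for $j\ne n$, in whose derivative $\tilde z_{nn}$ cancels. Furthermore, $\tilde z_{nn}^2\ge cB'$ and $(w_{nn}^2)'\ge c(\log B)'$.

By Lemma 3, the exact stage is in the interior of (8) at every time $\bar\tau$ close to $\tau_n$. By Grönwall's inequality, the $\omega$-solutions converge to it uniformly up to $\min(\bar\tau,\tau^\dagger)$. One fixed $\bar\tau$ gives all the inequalities. Letting $\bar\tau\uparrow\tau_n$ gives the limits. ∎

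### A.3 Cooperative Phase

We return to the flow (1). Put $\Lambda=\log L\sim\log(1/\eta)$, and let $\tilde O$ hide fixed powers of $\Lambda$. In stage $n$, define

$$
b=\max_{k\in\mathcal F_n}(1-s_{k1}),\qquad\nu_{kj}=\frac{s_{kj}}{\sqrt{s_{k1}s_{kk}}}\ge s_{kj}\quad(2\le k\le h,\ j\ne1,k).
$$

Let $\nu$ be the largest $\nu_{kj}$ over committed $k$, or zero if there is none. Conservation of the sum of the logits gives

$$
\frac d{dt}\log\nu_{kj}=\dot q_{kj}+\frac12\sum_{l\ne1,k}\dot q_{kl}.\tag{9}
$$

Let $M\ge\Lambda^3$ be a fixed power of $\Lambda$. The flow *enters stage $n$* at time $t^0$ if, at that time,

$$
\|V\|\le M,\qquad\nu\le M\sqrt\eta,\qquad\ell\le\ell_{n-1}+M\eta,
$$

and $(\tau,w,X)$ converges as $\epsilon\to0$ to a point of stage $n$ of the cascade. For $n=h+1$, the last requirement is replaced by $b=O(\eta)$. On a plateau, we work under the bounds

$$
\|V\|\le2M,\qquad\nu\le2M\sqrt\eta,\qquad b\le M^{-5},\qquad\ell\le\ell_{n-1}+M\eta.\tag{10}
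$$

**Lemma 5.** *Under (10), $\|P-G_{1:n-1}\|\le CM^{-2}$. For committed $j$, we have $s_{jj}V_j=A_j^\star+O(M^{-2})$ and $s_{kj}V_k=O(M^{-4})$ for $k\ne j$. If $n\le h$, the variables (4) form an $\omega$-solution with $\omega=C/M$.*

**Proof.** For $j\ge2$, we have $s_{kj}V_k=O(M^{-4})$ unless $k=j$ is committed. In particular, $P_j=O(M^{-4})$ for $j\ge n$. Hence

$$
\ell\ge\tfrac12\sum_{j<n}\|R_j\|^2+\ell_{n-1}-CM^{-4}.
$$

Together with the last bound in (10), this proves the first two assertions.

For committed $k$, it follows that $s_{kk}\ge c/M$, and that $v_{kj}=O(1/M)$ for active $j$. Since $\sum_kV_k=\sum_lP_l$, we also have $\sum_kv_{kj}=O(M^{-2})$ for active $j$. So $v_{kj}=w_{kj}+O(1/M)$ for free $k$.

For free $k$, define

$$
\tilde z_{kj}=\frac{\dot q_{kj}}\eta=s_{k1}X_{kj}\langle V_k,R_j-\dot V_k\rangle,\qquad\tilde y_{kj}=\frac{\langle V_j^\star,\dot V_k-R_1\rangle}\eta=s_{k1}\sum_{l\ge2}X_{kl}\langle V_j^\star,R_l-R_1\rangle.
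$$

With these functions, (5) holds exactly. The error bounds follow from $R_l=1_{l\ge n}A_l^\star+O(M^{-2})$, $\dot V_k=R_1+O(b)$, and $s_{k1}=1-O(b)$. ∎

**Lemma 6.** *Under (10), let $\chi=\|\dot V\|+b+\eta$. For committed $k$ and $j\ne1,k$,*

$$
\frac d{dt}\log\nu_{kj}\le\tilde O(\sqrt\eta\,\chi).
$$

**Proof.** Put $\chi_1=\chi+\sqrt\eta$. It is bounded, and $\sqrt\eta\,\chi_1=O(\chi)$. Head 1 is free, so $R_1=\dot V_1+O(b)=O(\chi)$. For committed $k$, we have $1/s_{kk}=\tilde O(1)$ and

$$
s_{kk}R_k=\dot V_k-s_{k1}R_1-\sum_{j\ne1,k}s_{kj}R_j.
$$

This first gives $R_k=\tilde O(\chi_1)$. For $j\ge n$, we have $R_j=A_j^\star+\tilde O(\chi_1)$. Substituting both estimates into the same identity yields

$$
R_k=-\sum_{j\ge n}\frac{s_{kj}}{s_{kk}}A_j^\star+\tilde O(\chi).\tag{11}
$$

Next, $A_k^\star-R_k=P_k=\sum_{i=2}^{n-1}s_{ik}V_i+\tilde O(b)$. Hence $V_k=A_k^\star/s_{kk}+\tilde O(\chi_1)$. Let $j\ge n$. Pairing the identity for $P_k$ with $A_j^\star$, and the corresponding expansion of $P_j$ with $V_k$, gives

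$$
\langle V_k,A_j^\star\rangle=\frac{m_j^2s_{kj}}{s_{kk}^2}+\tilde O(\chi),\qquad\langle V_k,P_j\rangle=\frac{m_k^2s_{kj}}{s_{kk}^2}+\tilde O(\chi).
$$

Since $m_j<m_k$, we get $\langle V_k,R_j\rangle\le\tilde O(\chi)$. For committed $j\ne k$, formula (11) for $R_j$ gives $\langle V_k,R_j\rangle=\tilde O(\chi)$. By (1), $\dot q_{kj}\le\tilde O(\sqrt\eta\,\chi)$ for every $j\ne1,k$. The claim follows from (9). ∎

**Lemma 7.** *For every centered $\xi$, there is a unique solution of (5) with $n=2$ that satisfies (6). It depends continuously on $\xi$, and the errors in (6) are locally uniform in $\xi$. The flow enters stage 2 at $t^0=t_\epsilon+\tau_1/\eta$, for a sufficiently negative constant $\tau_1$. Moreover, $P\to G_{1:1}$ uniformly on $[\Lambda,t^0]$.*

**Proof.** Every centered $\xi$ is the score vector of some direction, which can be chosen linearly in $\xi$. For bounded $\tau$, we have $\epsilon\Gamma\to e^{\lambda\tau}$. Choose $\tau_1$ so that Lemma 2 keeps the flow within distance one of the symmetric trajectory up to $t^0$.

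At $t=t_\epsilon/4$, we have $\epsilon\Gamma=\epsilon^{1/2+o(1)}$. By Lemma 1, $\ell\le\ell_1+C\eta$ from that time on. Thus (10) holds with $M=\Lambda^3$ for $\tau$ in compact subsets of $(-\infty,\tau_1]$. By Lemma 5 and the Arzelà–Ascoli theorem, $(w,\log X)$ has subsequential limits that solve (5). By Lemmas 1 and 2, these limits satisfy (6), with locally uniform constants.

The linearization of (5) at $w=0$, $X_{kj}=a_j$ has real eigenvalues whose nonzero squares are eigenvalues of $\mathcal C\mathcal C^\top$. Near this point, the distance between two solutions therefore grows at rate at most $3\lambda/2$ in a suitable norm. Two solutions satisfying (6) differ by $O(e^{2\lambda\tau})$ as $\tau\to-\infty$, so they coincide. Uniqueness and compactness give both convergence as $\epsilon\to0$ and continuity in $\xi$.

On $[\Lambda,t^0]$, we have $P_j=O(t^{-1/2})$ for $j\ge2$, and $\ell\le\ell(\Lambda)=\ell_1+o(1)$. These bounds force $R_1\to0$. ∎

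**Lemma 8.** *Suppose that the flow enters an ordered stage $n$ at $t^0$. Then there is a time $t_n$, with $\eta(t_n-t_\epsilon)\to\tau_n$, such that (10) holds on $[t^0,t_n]$. At $t_n$,*

$$
\ell\le\ell_{n-1}-cM^{-5},\qquad\nu_{nj}\le C\sqrt\eta\quad(j\ne1,n),
$$

*and $X_{kj}$ and $w_{kj}-w_{ij}$ converge to the limits in Lemma 3 for $k,i\in\mathcal F_{n+1}$.*

**Proof.** Let $t_n$ be the first time after $t^0$ at which one of the first three bounds in (10) is an equality. Since $b\le T\eta\max X$, Lemmas 4 and 5 give

$$
t_n-t^0\le C/\eta,\qquad b(t)\le C/(t_n-t).
$$

Replacing the attention of every free head by $e_1$ changes $P$ by $O(Mb)$ and leaves a matrix of rank at most $n-1$. By the Eckart–Young theorem, such a matrix has loss at least $\ell_{n-1}$. Hence $\ell\ge\ell_{n-1}-CMb$, and

$$
\int_{t^0}^t\|\dot\theta\|^2\le M\eta+CMb(t)\le\frac{CM}{t_n-t}.
$$

By the Cauchy–Schwarz inequality, the path has length at most $C\sqrt M$ on each interval where $t_n-t\in[2^i,2^{i+1}]$, $i\ge0$. There are $O(\Lambda)$ such intervals, and the last unit of time contributes $O(1)$. The total length is therefore at most $C\Lambda\sqrt M=o(M)$. So $\|V(t_n)\|<2M$.

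It also follows that $\int\chi\,dt=\tilde O(1)$. By Lemma 6, $\nu(t_n)\le(1+o(1))M\sqrt\eta$. Thus the bound that becomes an equality is $b(t_n)=M^{-5}$.

The second part of Lemma 4 now applies with $B^\dagger\ge M^{-5}/(T\eta)$. It gives the limits, and it gives

$$
\ell(t^0)-\ell(t_n)\ge\eta\int\tilde z_{nn}^2\,d\tau\ge cM^{-5}.
$$

Finally, $\nu_{nj}=\sqrt\eta\,X_{nj}/\sqrt{X_{nn}}\le C\sqrt\eta$. ∎

The same application of Lemma 4, together with $v_{kn}=w_{kn}+O(1/M)$, proves Remark 1.

**Lemma 9.** *In the setting of Lemma 8, for every sufficiently large $K$, the flow enters stage $n+1$ at time $t_n+\Lambda^K$, with a new value of $M$.*

**Proof.** We work on $[t_n,t_n+\Lambda^K]$. The powers hidden in $\tilde O$ may depend on $K$, but $c$ and $C$ do not.

*Quantities that do not move.* Since $\dot V$ is bounded, $\|V\|=\tilde O(1)$, and so $\dot q_{kj}=\tilde O(s_{kj})$. For $2\le k\le n$, (9) gives $\frac d{dt}\log\nu_{kj}=\tilde O(\max_l\nu_{kl})$. For $k\in\mathcal F_{n+1}$, we have $\frac d{dt}\log X_{kj}=\tilde O(\eta\max_lX_{kl})$. By continuity, all these quantities change by a factor $1+o(1)$ on the interval. For $k,i\in\mathcal F_{n+1}$, the difference $V_k-V_i$ has derivative $R(s_k-s_i)=O(\eta)$, so it changes by $o(1)$. It remains to show that $\mathcal E:=\ell-\ell_n$ falls below $\tilde O(\eta)$.

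*A gradient inequality.* We may assume $\mathcal E>0$. Put $\delta=\ell_{n-1}-\ell=m_n^2/2-\mathcal E\ge cM^{-5}$ and $\rho^2=\sum_{j\le n}\|R_j\|^2$. Then

$$
\mathcal E=\tfrac12\rho^2+\sum_{j>n}\Big(\tfrac12\|P_j\|^2-\langle A_j^\star,P_j\rangle\Big).\tag{12}
$$

We have $P_j=\tilde O(\sqrt\eta)$ for $j>n$, and $P_k=s_{kk}V_k+\tilde O(\sqrt\eta)$ for $2\le k\le n$. By (12), $\rho^2\le m_n^2-\delta$. Thus $\|P_k\|\ge m_n-\rho\ge c\delta$, and $s_{kk}\|V\|\ge c\delta$ for $2\le k\le n$.

For these $k$, we have $\dot V_k=s_{k1}R_1+s_{kk}R_k+\tilde O(\sqrt\eta)$, while $\dot V_1=R_1+O(\eta)$. Hence

$$
\rho\le C\|V\|\|\dot V\|/\delta+\tilde O(\sqrt\eta).
$$

Also $s_{kk}V_k=A_k^\star-R_k+\tilde O(\sqrt\eta)$, so $\langle A_j^\star,V_k\rangle=\tilde O(\rho+\sqrt\eta)$ for $j>n$. The heads in $\mathcal F_{n+1}$ contribute $\tilde O(\eta)$ to $P_j$. Therefore $\langle A_j^\star,P_j\rangle=\tilde O(\sqrt\eta\,\rho+\eta)$. Inserting these bounds in (12) gives

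$$
\mathcal E\le C\|V\|^2\|\dot V\|^2/\delta^2+\mathcal E_0,
$$

where $\mathcal E_0=\tilde O(\eta)$ is independent of time and may be taken to be at least $\eta$.

*Integration.* While $\mathcal E\ge2\mathcal E_0$, we have $\|V\|\|\dot V\|\ge c\delta\sqrt{\mathcal E}$. Thus

$$
\frac d{dt}\log\|V\|\le\frac{\|\dot V\|^2}{\|V\|\|\dot V\|}\le\frac{-C\dot{\mathcal E}}{(m_n^2/2-\mathcal E)\sqrt{\mathcal E}}.
$$

The right side integrates to $O(\log M)$, so $\|V\|\le M^C$. It follows that $-\dot{\mathcal E}\ge\|\dot V\|^2\ge M^{-C}\mathcal E$. Hence $\mathcal E$ reaches $2\mathcal E_0$ within time $CM^C\Lambda$, which is less than $\Lambda^K$ for large $K$. It does not increase afterwards. ∎

**Proof of Theorem 2.** Start with Lemma 7, and apply Lemmas 8 and 9 for $n=2,\dots,N$, with increasing exponents $K\ge1$. Use the last exponent in Definition 1. Property 1 follows from $t_\epsilon\sim L^2/(4\lambda^2)$ and $\eta(t_n-t_\epsilon)\to\tau_n$. Properties 2 and 3 follow from Lemmas 5 and 7. ∎

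### A.4 Convergence After the Last Stage

**Proof of Proposition 2.** By (1),

$$
RP^\top=\dot VV^\top,\qquad\langle P_j,R_j\rangle=\sum_k\big(\dot q_{kj}+s_{kj}\langle V_k,\dot V_k\rangle\big).\tag{13}
$$

Since $\int_0^\infty\|\dot\theta\|^2<\infty$, we have $\|V\|=o(\sqrt t)$ and $\liminf t\|\dot\theta\|^2=0$. Along some sequence of times tending to infinity, both expressions in (13) therefore tend to zero and $P$ converges.

At the limit, let $Q$ be the orthogonal projector onto the row space of $P$. From $RP^\top=0$ we get $P=GQ$. Using $Q_{jj}=\sum_lQ_{jl}^2$, we find

$$
0=\langle P_j,R_j\rangle=\sum_lQ_{jl}^2(m_j^2-m_l^2).
$$

Multiplying by $m_j^2$ and summing gives $\sum_{j,l}Q_{jl}^2(m_j^2-m_l^2)^2=0$. For $j\le h$, this forces $Q_{jl}=0$ when $l\ne j$, and so $Q_{jj}\in\{0,1\}$. Thus the limit of $P$ retains a subset $J$ of the columns of $G$. Since $\ell$ is monotone, the first claim follows.

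Now suppose that $\ell\to0$, and split $R=[R_{\le h},R_{>h}]$ by columns. For large $t$, the first $h$ columns of $P$ are uniformly linearly independent. The first identity in (13) then gives

$$
\|R_{\le h}\|\le C\|V\|\|\dot V\|+C\|R_{>h}\|^2.\tag{14}
$$

If $H=h$, then $P$ has rank $H$, so every $s_k$ lies in its row space. This implies $s_{kj}\le C\|R\|$ for $j>h$. Summing the second identity in (13) over $j>h$ gives

$$
\|R_{>h}\|^2\le C\|\dot q\|+C\|R\|\|V\|\|\dot V\|.
$$

With (14), we get $\ell\le C\|\dot q\|+C\|V\|^2\|\dot V\|^2$ for large $t$. Since $\|V\|^2=o(t)$, eventually $-\dot\ell\ge\min(c\ell^2,2\ell/t)$. So $t\ell$ decreases whenever it exceeds $2/c$, and it is bounded.

If $T=h$, then (14) reads $\sqrt\ell\le C\|V\|\|\dot V\|$. Hence $\frac d{dt}\log\|V\|\le-C\dot\ell/\sqrt\ell$, and $V$ is bounded. Then $\|\dot\theta\|\le-C\dot\ell/\sqrt\ell$ is integrable, so $\theta$ converges. ∎

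## B Ordering Conditions of the Cascade

This appendix concerns only the cascade. For a free head $r$ with $2\le r\le h$, and for $k\in\mathcal F_{r+1}$, put

$$
p_j^{rk}=\log(X_{rj}/X_{kj})\quad(2\le j\le h),\qquad u_j^{rk}=w_{rj}-w_{kj}\quad(j\text{ active}).
$$

Both vanish at $-\infty$ and are continuous across stages. Also $(u_j^{rk})'=y_{rj}-y_{kj}$.

Let $N$ be the number of stages to be proved ordered. For $2\le r\le N$, we propagate the following inequalities until the end of stage $r$. They range over $k\in\mathcal F_{r+1}$, active $j$, and $r<l\le h$:

$$
y_{rj}>y_{kj},\qquad y_{rr}>y_{rl},\qquad y_{rr}-y_{kr}>y_{rl}-y_{kl}.\tag{15}
$$

They hold near $-\infty$ by (6), since $c_l/c_j\le m_l/m_j<1$ for $j<l\le h$. As long as they hold, integration gives $u_j^{rk}>0$ and $u_r^{rk}>u_l^{rk}$. So (15) implies (7).

We argue up to a hypothetical first failure of (15), which may be the start of a stage. The estimates below have strict margins that pass to the limit at that time, and so exclude it.

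### B.1 The Damping Caused by Earlier Heads

In stage $n\le r$, write $w_{rj}=\hat w_j-\check w_j$, where

$$
\hat w_j=\frac1{|\mathcal F_n|}\sum_{k\in\mathcal F_{r+1}}u_j^{rk},\qquad\check w_j=\frac1{|\mathcal F_n|}\sum_{i=n}^{r-1}u_j^{ir}.
$$

Put $\zeta_j=y_{rj}\check w_j\ge0$. The *damping* of head $r$ is $\int\sum_j\zeta_j\,d\tau$. Sums over $j$ run over the active features.

**Lemma 10.** *As long as (15) holds, the damping of head $r$ is at most $D_r$.*

**Proof.** There is no damping in stage $r$. In stage $n<r$, put $\mu=|\mathcal F_r|/|\mathcal F_n|$, $u_j=u_j^{nr}$, and $p_j=p_j^{nr}$. The order of the values gives $\check w_j\le(1-\mu)u_j$ and $w_{nj}\ge\mu u_j$. Moreover,

$$
z_{nj}-z_{rj}=y_{rj}\big(u_j+(e^{p_j}-1)w_{nj}\big)\ge0.\tag{16}
$$

Let $\Sigma$ be the integral of $\sum_j(z_{nj}-z_{rj})$ from the start of the stage. By (5), $p_j\ge\Sigma$. Hence $\Sigma'\ge(1-\mu+\mu e^\Sigma)\sum_jy_{rj}u_j$. The damping in this stage is therefore at most

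$$
(1-\mu)\int_0^\infty\frac{d\Sigma}{1-\mu+\mu e^\Sigma}=\log\frac1\mu=\log\Big(1+\frac{r-n}{H-r+2}\Big).
$$

Summing over $2\le n<r$ gives $D_r$. ∎

### B.2 Small Damping Preserves the Order

Fix $r$ and $k\in\mathcal F_{r+1}$, and omit them from the superscripts. Define

$$
\alpha_j=y_{kj}u_j+(y_{rj}-y_{kj})\hat w_j>0,\qquad\tilde\zeta_j=\zeta_j\frac{1-e^{-p_j}}{p_j}\in[0,\zeta_j],\qquad\mathcal A(\tau)=\int_{-\infty}^\tau\sum_j\alpha_j .
$$

Then $z_{rj}-z_{kj}=\alpha_j-\tilde\zeta_jp_j$. The vector $p=(p_2,\dots,p_h)$ therefore satisfies

$$
p'=\sum_j(\mathbf 1+e_j)(\alpha_j-\tilde\zeta_jp_j).\tag{17}
$$

**Lemma 11.** *Suppose that, as long as (15) holds, each head $2\le r\le N$ has damping at most $\delta_r<1/2$. Suppose also that $m_{r+1}<(1-3\delta_r)m_r$ whenever $r<h$. Then (15) never fails.*

**Proof.** Write $\delta=\delta_r$. Consider a solution $\pi$ of the homogeneous part of (17), started at any time from $\mathbf 1+e_i$. While its entries are positive, they are nonincreasing and thus at most $2$. An entry that is at most $1$ decreases at rate at most $2\sum_j\zeta_j$. So all entries stay in $[1-2\delta,2]$. Duhamel's formula gives

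$$
(1-2\delta)\mathcal A\le p_j\le2\mathcal A.
$$

This preserves the first inequality in (15).

Let $r<l\le h$. Since $\hat w_r\ge\hat w_l\ge0$, we have $(\log(y_{rr}/y_{rl}))'=z_{rr}-z_{rl}\ge-\zeta_r$. Hence

$$
y_{rl}/y_{rr}\le e^\delta m_{r+1}/m_r<e^\delta(1-3\delta)\le1-2\delta.
$$

This preserves the second inequality.

Whenever $p_l\ge p_r$, we have $y_{kr}\ge y_{kl}$, and so $\alpha_r\ge\alpha_l$. At such times, (17) gives $(p_l-p_r)'\le\zeta_rp_r\le2\zeta_r\mathcal A$. Therefore $p_l-p_r\le2\delta\mathcal A$ at all times, and $p_l\le p_r/(1-2\delta)$. By concavity of $1-e^{-p}$,

$$
\frac{y_{rl}-y_{kl}}{y_{rr}-y_{kr}}=\frac{y_{rl}}{y_{rr}}\cdot\frac{1-e^{-p_l}}{1-e^{-p_r}}\le\frac{y_{rl}}{y_{rr}}\max\Big(1,\frac{p_l}{p_r}\Big)\le\frac{e^\delta m_{r+1}}{(1-2\delta)m_r}<1.\tag{18}
$$

This preserves the third inequality. ∎

**Proof of Proposition 1, cases (a) and (b).** Apply Lemmas 10 and 11 with $\delta_r=D_r$. The numbers $D_r$ increase with $r$, and $D_2=0$. ∎

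### B.3 Well-separated Features

**Proof of Proposition 1, case (c).** Here $N=h$, and constants depend only on $H$. Along with $y_{rj}>y_{kj}$, we propagate the stronger inequalities

$$
y_{rl}<\sqrt\kappa\,y_{rj},\qquad y_{rl}-y_{kl}<\sqrt\kappa\,(y_{rj}-y_{kj})\qquad\text{for active }j<l.\tag{19}
$$

They hold near $-\infty$. They imply (15), so Lemma 10 applies.

By integration, $u_l$, $\hat w_l$ and $\check w_l$ are at most $\sqrt\kappa$ times $u_j$, $\hat w_j$ and $\check w_j$, respectively. Thus $\zeta_l\le\kappa\zeta_j$. Since $\hat w_j\ge u_j/H$, we have $\alpha_j\ge y_{rj}u_j/H$, and hence $\alpha_l\le(H+1)\kappa\alpha_j$. As in Lemma 11, $(\log(y_{rj}/y_{rl}))'\ge-\zeta_j$, so $y_{rl}/y_{rj}\le e^{D_h}\kappa$.

Grönwall's inequality applied to (17) gives $\|p\|\le C\mathcal A$. In each stage $n$, we regard the terms $j>n$ of (17) as a forcing. Its total integral in norm is at most $C\kappa\mathcal A$. The remaining homogeneous equation is $\pi'=-\tilde\zeta_n\pi_n(\mathbf 1+e_n)$, and its propagator is bounded by $C$.

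Start this equation in stage $n$ from $\mathbf 1+e_n$. The entries with index $l>n$ share a value $\pi_*$, and $2\pi_*-\pi_n\ge0$ is constant within the stage. So all active entries decay at logarithmic rate at most $2\zeta_n$. At the start of the next stage, all active entries are equal, and the same reasoning applies. The active entries thus remain at least $e^{-2D_h}$.

For small $\kappa$, Duhamel's formula now gives

$$
p_j\ge\big(e^{-2D_h}(1-C\kappa)-C\kappa\big)\mathcal A\ge c\mathcal A\qquad(j\text{ active}).
$$

So $p_l/p_j\le C$. As in (18), both ratios in (19) are at most $C\kappa$. This is less than $\sqrt\kappa$ for small $\kappa$, so no inequality can fail. ∎

### B.4 An Open Set of Directions for Every Target

**Proof of Proposition 1, case (d).** Here $N=h$. For a large $W$, call stage $n$ *tight* if there is a time in it at which $w_{nn}>W$, and up to which $|p_j^{nr}|$ and $|u_j^{nr}|$ stay below $1/W$ for all $n<r\le h$ and all active $j$.

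*A tight stage causes little damping.* We use the notation of Lemma 10 and assume (15). The damping in the stage is at most $\int\sum_jy_{rj}u_j$, and $\sum_jy_{rj}u_j\le\Sigma'$. Up to the time in the definition, this integral is at most $\Sigma\le p_n\le1/W$.

Afterwards $w_{nn}\ge W$, and (16) gives

$$
\Sigma'\ge W(y_{nn}-y_{rn})=Wu_n'\ge W(1-e^{-\Sigma})y_{nn}.
$$

Hence $u_j\le u_n\le(1+\Sigma)/W$. Since also $y_{rj}\le e^{-\Sigma}y_{nn}$, the damping in the stage is at most

$$
\frac1W+\int_0^\infty\min\Big(1,\frac{h(1+\Sigma)}{W^2(e^\Sigma-1)}\Big)d\Sigma .
$$

This tends to zero as $W\to\infty$. We fix $W$ so large that Lemma 11 applies to any sequence of tight stages.

*Construction of the scores.* We show by induction on $n\in[2,h]$ that there is a centered $\xi$ with

$$
\xi_2>\dots>\xi_n=\dots=\xi_h>\xi_k\qquad(k\in\mathcal F_{h+1})
$$

for which stages $2,\dots,n-1$ are tight. The case $n=2$ is immediate.

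Take such a $\xi$ with $n<h$. Heads with equal scores coincide at all times, and we omit the comparisons between them from (15). The preceding arguments are otherwise unchanged. They show that the stages before $n$ are ordered. They also show that (15) persists during stage $n$, where the tied heads receive no damping.

The first two paragraphs of the proof of Lemma 3 apply to the tied heads and give $y_{nn}\to\infty$. Since $p_n^{n1}$ is positive and nondecreasing, eventually $w_{nn}'\ge(y_{nn}-y_{1n})/H\ge cy_{nn}$. Thus

$$
(\log y_{nn})'\le hy_{nn}w_{nn}\le C(w_{nn}^2)',
$$

and $w_{nn}\to\infty$. So stage $n$ is tight as well.

Tightness of stages $2,\dots,n$ survives small perturbations of $\xi$ that respect the labeling. Indeed, stage 2 depends continuously on $\xi$ by Lemma 7. Each tight stage before $n$ is ordered, and Lemma 4 with $\omega=0$ carries the continuity across its blow-up. Raising $\xi_n$ slightly and recentering therefore completes the induction.

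For $n=h$, we obtain scores with $\xi_2>\dots>\xi_h>\xi_k$ for $k\in\mathcal F_{h+1}$, whose stages $2,\dots,h-1$ are tight. By the same continuity argument, this holds on a neighborhood. Stage $h$ adds no damping, so all stages are ordered on that neighborhood. The map $\theta^0\mapsto\xi$ is linear and onto the centered vectors. The generic directions in the preimage of the neighborhood therefore form a nonempty open set. ∎
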